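# One Error per Parameter: Online Prediction of Deterministic Linear Time-Periodic Systems of Known Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction and predictive control of an unknown discrete-time linear time-periodic (LTP) system with $n$ states, $m$ inputs, $p$ outputs and period $T$. For noise-free data and known $T$, we give a polynomial-time predictor that mispredicts at most $T(n(m+p)+mp)+n$ scalar outputs over all time. This is the number of free parameters of the system and its initial state, and no predictor has a smaller bound. It holds for every input, without excitation, controllability, stability or knowledge of $n$. In contrast, a record that determines a reachable system needs more than $mT^2$ time steps once the order is overestimated at every phase. The predictor yields a randomized controller that almost surely applies exactly the input of model-based Model Predictive Control (MPC) with horizon $N$ at all but $O(NT(n(m+p)+mp))$ steps. The error count remains linear in $T$ when the period is unknown. For bounded noisy signals, with the period and bounds on the order and noise known, the number of large errors is linear in $T$ up to logarithms.

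## I. Introduction

Data-driven predictive control usually has two stages. An experiment is recorded first, and the record then takes the place of the model in MPC. The justification is the *fundamental lemma* [1], by which the windows of one sufficiently excited trajectory of a controllable linear time-invariant (LTI) system span all its trajectories of that length. Data-enabled Predictive Control (DeePC) is built on this fact [2].

For LTI systems the cost of the first stage is well understood. Informative records [3], the shortest experiments [4] and the inputs that work for all systems [5] have been characterized. Sufficient conditions for one particular prediction to be unique are given in [6].

Periodic models describe rotating machinery and motion near a periodic orbit. They are commonly identified through a time-invariant reformulation [7], [8]. Li, Simpson-Porco and Smith [9] used such a reformulation to extend the fundamental lemma and DeePC to LTP systems, and showed that their controller reproduces MPC. Their excitation condition requires more than $mnT$ periods of data, hence more than $mnT^2$ time steps, although the number of parameters is only linear in $T$. They leave open the treatment of an unknown period, a guarantee for their test of the unknown phase, and the relationships among the $T$ lifted systems.

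Online learning measures the cost of learning by the number of wrong predictions [10], which can be much smaller than the number of predictions that cannot be certified [11]. Finite-mistake guarantees for control appear in [12], and regret bounds for predicting LTI systems in [13], [14]. To our knowledge, the optimal number of errors for periodic systems was not known.

*Contributions:* The main result, Theorem 6, determines this number for deterministic systems of known period: it equals the number of parameters. Theorem 5 gives an exact test for when a record of a reachable system determines its future. The test shows that no improvement of the fundamental lemma can remove the quadratic cost. Section IV shows that control need not pay this cost. With no offline data, the equivalence with MPC holds at all but a number of steps linear in $T$. That section also treats an unknown period, an unknown phase and bounded noise.

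Several ingredients are classical. Refitting a shortest recurrence after each error is the principle of the Berlekamp–Massey algorithm [15] and is close to exact modelling in [16]. The relation between orders and lags in Lemmas 3 and 4 is a periodic form of shortest-basis theory; see Forney [17]. Weighted voting is from [18], and the determinant argument used for noise is standard in online regression [19].

*Notation:* We write $[M_1;M_2]$ for vertical concatenation, $z_{[s,t)}:=[z_s;\dots;z_{t-1}]$ and $w_t:=[u_t;y_t]$. The norm $\|\cdot\|$ is Euclidean or induced, $\|\cdot\|_F$ is the Frobenius norm, and logarithms are to base 2. Running times count exact real operations. Proofs are collected in the Appendix.

## II. Linear Time-Periodic Systems and Online Prediction

Consider the system
$$
\mathcal S:\quad x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+D_tu_t, \tag{1}
$$
with $x_t\in\mathbb R^{n_t}$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and $m,p\ge1$. The dimensions and matrices are $T$-periodic in $t\in\mathbb Z$, where $T$ need not be the smallest period. We call $t \bmod T$ the *phase*. Trajectories start at $t=0$ from any $x_0$, and a *record* is a finite initial part of one.

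Let $\Phi_s^t:=A_{t-1}\cdots A_s$, and define
$$
\mathscr O_t:=[C_t;\ C_{t+1}\Phi_t^{t+1};\ \dots],\qquad \mathscr R_t:=[B_{t-1},\ \Phi_{t-1}^tB_{t-2},\ \dots].
$$
Since $A_t$ maps $\ker\mathscr O_t$ into $\ker\mathscr O_{t+1}$, unobservable states can be factored out without changing the trajectories. We therefore take all systems to be observable, so that $n_t=\operatorname{rank}\mathscr O_t$ is the *order at time $t$* of [9]. The system is *reachable* if also $\operatorname{rank}\mathscr R_t=n_t$ for all $t$.

**Definition 1** (Parameter Count). The *parameter count* of $\mathcal S$ is
$$
M:=n_0+\sum_{t=0}^{T-1}\big[(n_{t+1}+p)(n_t+m)-n_t^2\big]. \tag{2}
$$

This counts the entries of $x_0$ and of the matrices, less the freedom in choosing state coordinates. If $n_t\le n$ for all $t$, then $M\le T(n(m+p)+mp)+n$, because $\sum_t n_tn_{t+1}\le\sum_t n_t^2$. Equality holds when $n_t\equiv n$.

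A *sample* is a pair $a=(t,i)$ with $t\in\mathbb Z$ and $1\le i\le p$, and $y_a$ is the $i$-th entry of $y_t$. Samples are ordered lexicographically. A *predictor* guesses each $y_a$ with $t\ge0$ from $u_0,\dots,u_t$ and the earlier scalar outputs. Each wrong guess is an *error*. The input is arbitrary and may be generated by feedback.

## III. Behavioral Theory and Error Bounds for LTP Systems

In this section the data are noise-free. We first assign a separate lag to each output and phase, and then use these lags to compare identification with prediction.

### A. The Lag Profile

The *class* of a sample $a=(t,i)$ is $(t\bmod T,i)$, so there are $pT$ classes. Quantities that depend only on the class are indexed by any of its samples, and $\sum_a$ runs over the classes.

**Definition 2** (Regressor and Law). For $\ell\ge0$, the *regressor* $\varphi_a(\ell)$ stacks the inputs at times $t-\ell,\dots,t$ and the outputs $y_b$ with $(t-\ell,1)\le b<a$. Entries at negative times are set to zero. The regressor is *complete* if $t\ge\ell$. A *law of length $\ell$* for a class is a row vector $h$. It *fits* a signal if $y_a=h\varphi_a(\ell)$ at every sample of that signal in the class whose regressor is complete.

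A law can be lengthened by padding it with zeros. Given a family of lengths $\boldsymbol\ell=(\ell_a)$, one per class, we say that $a=(t,i)$ *covers* the time $s$ if $t-\ell_a<s\le t$. Define
$$
c_s(\boldsymbol\ell):=\#\{b: b\text{ covers }s\},\qquad k_a(\lambda;\boldsymbol\ell):=\#\{b<a: b\text{ covers }t-\lambda\}.
$$

For $s\le t$, let $z_a^s$ be the $i$-th row of $C_t\Phi_s^t$. The sample $a$ is *free from $s$* if $z_a^s$ is not in the span of the rows $z_b^s$ with $(s,1)\le b<a$. The *lag profile* $\boldsymbol\ell$ of $\mathcal S$ is defined by letting $\ell_a$ be the number of times $s\le t$ from which $a$ is free.

**Lemma 3** (Orders and Lags). *The lag profile of $\mathcal S$ has the following properties.*

1. *$c_s(\boldsymbol\ell)=n_s$ for all $s$, and $\sum_a\ell_a=\sum_{s=0}^{T-1}n_s$.*
2. *Each class has a law of length $\ell_a$ that fits every trajectory.*
3. *As $x_{t-\lambda}$ and the inputs vary freely, $\varphi_a(\lambda)$ ranges over a subspace $V_a(\lambda)$ of dimension $m(\lambda+1)+k_a(\lambda;\boldsymbol\ell)$.*
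4. *$n_0+\sum_a\dim V_a(\ell_a)\le M$.*

For a system with $n$ states, [9] bounds each lag by $nT$. Part 1 shows that $nT$ bounds the *sum* of the lags in the profile. This is the source of the linear dependence on $T$ below.

**Lemma 4** (Realization). *Choose any laws, one per class, with lengths $\boldsymbol\ell$. There is a system (1) with lag profile $\boldsymbol\ell$ and orders $c_s(\boldsymbol\ell)$ whose records are exactly the finite signals that these laws fit.*

The lifted system of [9] that starts at time $s$ has a $j$-step observability matrix whose rank is the number of samples before time $s+jT$ that cover $s$. The profile therefore determines the orders, lags and observability indices of all $T$ lifted systems. By Lemma 4 every profile occurs, so this describes all joint values of these invariants.

### B. A Fundamental Lemma with a Converse

Fix a record on $[0,H)$ and $T$-periodic bounds $\nu_t$. A system of period $T$ is *admissible* if it produces the record and has $n_t\le\nu_t$ for all $t$. The record is *determining* if all admissible systems, from all initial states that produce it, give the same output for every continuation of the input.

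Let $\hat\ell_a$ be the shortest length of a law that fits the record. Let $\hat{\mathcal S}$ realize such laws as in Lemma 4. When an admissible system exists, let $\lambda_a$ be the largest value to which the single entry $\hat\ell_a$ can be raised while keeping $c_s\le\nu_s$ for all $s$.

**Theorem 5** (Determining Records).

1. *Among the systems of period $T$ that produce the record, $\hat{\mathcal S}$ has the least order at every phase simultaneously.*
2. *Suppose an admissible system exists. The record is determining if, in every class, the recorded complete regressors of length $\lambda_a$ have rank*
$$
m(\lambda_a+1)+k_a(\lambda_a;\hat{\boldsymbol\ell}). \tag{3}
$$
3. *If some admissible system is reachable, this condition is also necessary.*

The test uses only the record, the period and the bounds. It is the periodic counterpart of [3, Thm. 9].

**Corollary 5.1** (Quadratic Cost). *Let $\mathcal S$ be reachable, and let $\nu_t\ge n_t+r$ for all $t$, with $r\ge1$ an integer. Whatever the input, every determining record of $\mathcal S$ has $H\ge mT(rT+1)$.*

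### C. One Error per Parameter

The following predictor makes no attempt to certify its model.

> **Algorithm 1** (Shortest-Law Prediction)
> **Input:** the period $T$.
> 1. Give each class the zero law of length $0$.
> 2. At each sample, predict with the current law of its class.
> 3. After an error, replace that law by a shortest law that fits the record, choosing the one of least norm.

At time $t$, any law of length $t+1$ fits vacuously. An update thus amounts to at most $t+2$ linear systems, and its cost is polynomial in $t$, $m$ and $p$.

**Theorem 6** (Optimal Error Bound).

1. *On every trajectory of every system (1) of period $T$, Algorithm 1 makes at most $M$ errors.*
2. *Fix $T$ and orders $(n_t)$ for which a reachable system exists, for example $n_t\equiv n$. There is an input on which every measurable predictor makes at least $M$ errors for Lebesgue-almost every choice of the matrices and $x_0$. The predictor may know $T$, the orders and the whole input. For a randomized predictor the conclusion holds almost surely.*
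3. *There is a deterministic predictor that is not given $T$, has cost per step polynomial in $t,m,p$, and makes at most*
$$
M+2\log(T+1)+2pT\log(2+\bar n/p) \tag{4}
$$
*errors on every trajectory of every system (1), where $\bar n:=\frac1T\sum_{t=0}^{T-1}n_t$.*

For constant order $n\ge2$, the bound (4) is $(1+O(\log n/n))M$, uniformly in $T$, $m$ and $p$.

## IV. Data-Driven Model Predictive Control without Offline Data

### A. Prediction Maps

Fix a horizon $N\ge1$. The *prediction map* $P_t:\mathbb R^{mN}\to\mathbb R^{pN}$ sends an input on $[t,t+N)$ to the resulting output from the current state $x_t$. It is affine, and its linear part, the *slope*, depends only on the phase.

Model-based MPC applies $u_t=\mu_t(P_t)$. Here $\mu_t$ returns the first input of a minimizer of the chosen cost under the input and output constraints, with some fallback if there is none. We assume only that $\mu_t$ is measurable and takes values in a convex set $\mathcal U$ with nonempty interior.

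Let $\hat P_t$ be the affine map obtained by running the laws held at the start of step $t$ forward for $N$ steps, with their own predictions in place of unseen outputs. Laws change only after errors. Hence
$$
\text{no error in }[t,t+N)\quad\Longrightarrow\quad\hat P_t(u_{[t,t+N)})=P_t(u_{[t,t+N)}). \tag{5}
$$

### B. Online Control Process

By (5), errors test the model only on the input actually applied, whereas MPC also depends on inputs that are not applied. We close this gap with a bounded number of randomized steps. To *dither* an input means to replace it by a random point of $\mathcal U$ that has a density given the past. That point can be arbitrarily close to the original input.

> **Algorithm 2** (Control Process)
> Run Algorithm 1, and keep a table with one initially empty entry per phase. At each time $t$:
> 1. If the entry for the current phase is empty or differs from the slope of $\hat P_t$, start a *probe* on $[t,t+N)$. Probes may overlap.
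> 2. Apply $\mu_t(\hat P_t)$, dithered if $t$ lies in a probe.
> 3. If a probe on $[s,s+N)$ has just ended and contained no error, write the slope of $\hat P_s$ in the entry for the phase of $s$.

**Theorem 7** (Performance Guarantee). *For every noise-free system (1) of known period $T$ and every $x_0$, Algorithm 2 almost surely satisfies*
$$
\#\{t\ge0: u_t\ne\mu_t(P_t)\}\le(2N-1)(M+T).
$$

The comparison is with MPC at the state the plant is actually in, and the count includes all dithered steps. The closed loop therefore eventually coincides with that of model-based MPC. Input constraints always hold, but the exceptional steps may cause violations of output constraints.

The performance guarantee in [9] has no exceptional steps. It assumes controllability, a bound on the lag, an exciting offline record and the correct phase, none of which is needed here. Linear growth in $T$ is unavoidable. For the scalar plant $y_t=D_tu_t$ with cost $(y_t-1)^2+u_t^2$, MPC applies $D_t/(1+D_t^2)$, which any controller misses throughout the first period for almost every $(D_t)$.

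### C. Unknown Period and the Index Test

An unknown period or phase can be handled by running one copy of Algorithm 1 per candidate. We consider two cases.

(a) *Unknown period.* The candidates are the periods $T'\ge1$, with initial weights $1/(T'(T'+1))$. At time $t$, all candidates $T'\ge t+N$ have produced only zero maps and can be merged.

(b) *Offline record with unknown phase.* The period is known, and the complete regressors of length $\ell_a$ in an offline record span $V_a(\ell_a)$ in every class. This holds when the data matrices of [9] span the behavior with initial horizon at least $nT$. The candidates are the $T$ alignments of the record, with initial weights $1/T$. From the start, each copy holds shortest laws that fit both the aligned offline record and the online record.

Keep a separate set of weights for each residue of $t$ modulo $N$. At time $t$, let $\bar P_t$ be the map proposed by the largest total weight, and apply $\mu_t(\bar P_t)$ with dither. Once $y_{[t,t+N)}$ is known, halve the weight of each candidate whose map mispredicted it.

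**Proposition 8.** *Let the system be noise-free and every input be dithered. Almost surely, the number of times $t$ with $\bar P_t\ne P_t$ is at most $3N(M+2\log(T+1))$ in case (a), and at most $3N(n_0+\log T)$ in case (b).*

For noise-free data, case (b) replaces the heuristic index test of [9] by a procedure that has a guarantee and needs no warm-up.

### D. Regularization

With noise we count large errors. Let $T$ be known and $N\le T$; otherwise replace $T$ by a multiple. Write $Y_t:=y_{[t,t+N)}$. We assume that the measured signal is predicted well by some unknown $T$-periodic model of dimension $n\ge1$:
$$
\xi_{t+1}=F_t\xi_t+G_tw_t,\qquad P_t(v):=O_t\xi_t+J_tv,\qquad \|Y_t-P_t(u_{[t,t+N)})\|\le\varepsilon. \tag{6}
$$
We also assume that, for all $s\le t$,
$$
\|w_t\|,\ \|\xi_t\|,\ \|G_t\|,\ \|J_t\|,\ \|O_tF_{t-1}\cdots F_s\|\le R. \tag{7}
$$
The numbers $n$, $R\ge2$ and $\varepsilon\in(0,1]$ are known. For a detectable plant with small process and measurement noise, $\xi$ can be the state of a stable observer, and $P_t$ is then the map used by observer-based MPC. Boundedness of the signals is assumed, but no decay rate is required. Set
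$$
\beta:=(m+p)nTR/\varepsilon,\qquad \Lambda:=\log\beta,\qquad \kappa:=4\varepsilon\sqrt{n\Lambda},\qquad \rho:=\kappa^2\beta^{-12}.
$$

> **Algorithm 3** (Regularized Prediction)
> Each phase keeps a length $L$, initially $1$, and an initially empty list of pairs $(\phi_r,Y_r)$, where $\phi_r:=[w_{[r-L,r)};u_{[r,r+N)}]$. At each time $t$ of that phase:
> 1. Let $\hat\Theta$ minimize the cost $\rho\|\Theta\|_F^2+\sum_{\rm list}\|Y_r-\Theta\phi_r\|^2$. Set $\hat P_t(v):=\hat\Theta\,[w_{[t-L,t)};v]$.
> 2. Once $Y_t$ is known, store $(\phi_t,Y_t)$ if $t\ge L$ and $\|Y_t-\hat\Theta\phi_t\|>2\kappa$.
> 3. If the list has $k$ pairs and its minimal cost exceeds $\kappa^2(k+1)$, double $L$ and empty the list.

**Theorem 9** (Bounded Noise). *Assume (6), (7) and $N\le T$.*

1. *For every input, $\|Y_t-\hat P_t(u_{[t,t+N)})\|\le2\kappa$ at all but $E:=c\,(m+p)nNT\Lambda^2$ times $t\ge0$, where $c$ is an absolute constant.*
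2. *Suppose the signal is random, the model and $\xi_0$ are fixed, (6) and (7) hold almost surely, and $\operatorname{Cov}(u_t\mid w_{[0,t)})\succeq\delta^2I$ with $\delta>0$. Let $q:=1+R/\delta$. The expected number of times $t$ with*
$$
\sup_{\|v_1\|,\dots,\|v_N\|\le R}\|\hat P_t(v)-P_t(v)\|>12q^N\kappa
$$
*is at most $6q^{2N}E$.*

## V. Examples

The plant simulated in [9] has $n=6$ and $m=p=3$. Consider a reachable noise-free plant of this size with $T=100$. The excitation condition of [9], with initial horizon $nT$, requires at least $390{,}000$ time steps. With the order bound $\nu_t\equiv7$, every determining record has at least $30{,}300$ time steps. Algorithm 1 needs no order bound and mispredicts at most $4{,}506$ scalar outputs over the whole life of the plant.

The second example shows that the bound limits how many errors occur, and not when. Let $m=p=1$ and $b_t\ne0$. At phase $0$, set $y_t=x_t$ and $x_{t+1}=b_tu_t$. At all other phases, set $y_t=0$ and $x_{t+1}=x_t+b_tu_t$. The order is $1$, and the lag profile is $T$ at phase $0$ and zero elsewhere. By Theorem 5, a determining record needs more than $T^2$ steps even if the order is known exactly. Algorithm 1 errs only at phase $0$, at most $T+3$ times, but these errors can be spread over that many periods.

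## VI. Conclusion and Future Work

A deterministic LTP system of known period can be predicted online with one error per parameter, and this is optimal. Determining the same system from a record can take a number of steps quadratic in the period. The linear bound carries over to exact agreement with MPC and, under the assumptions of Section IV-D, to large errors in noisy data up to logarithms.

Three questions remain. We have not shown that the factor $N$ in Theorem 7 is necessary. The constants in part 2 of Theorem 9 are exponential in $N$, and another exploration scheme may improve them. Finally, it is open what prior knowledge suffices to enforce output constraints during the exceptional steps while keeping their number linear in $T$.

## Appendix: Proofs

*Proof of Lemma 3:* (1) A dependence of $z_a^s$ on earlier rows, multiplied on the right by $A_{s-1}$, is a dependence of $z_a^{s-1}$ on earlier rows. Hence $a=(t,i)$ is free from $s$ exactly when $t-\ell_a<s\le t$, where for now $\ell_a$ may be infinite. The samples free from $s$ index a basis of the row space of $\mathscr O_s$, so there are $n_s$ of them. Counting the pairs $(s,a)$ with $a$ free from $s$, modulo shifts by $T$, gives $\sum_a\ell_a=\sum_sn_s$. In particular each $\ell_a$ is finite.

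(2) For every sample $b$ at a time $\ge s$,
$$
y_b=z_b^sx_s+(\text{a linear function of the inputs from time $s$ to the time of $b$}). \tag{8}
$$
At $s=t-\ell_a$ we have $z_a^s=\sum_{b<a}\alpha_bz_b^s$ for some $\alpha_b$. Then $y_a-\sum_b\alpha_by_b$ is a linear function of $u_s,\dots,u_t$. By periodicity, the same coefficients serve the whole class.

(3) Take $s=t-\lambda$ in (8). The dimension is $m(\lambda+1)$ plus the rank of the rows $z_b^s$ with $b<a$. That rank is the number of samples $b<a$ free from $s$, which is $k_a(\lambda;\boldsymbol\ell)$.

(4) Let $e_s$ be the number of samples with $t-\ell_a=s$. A sample with $t-\ell_a\le s\le t$ either covers $s$ or has $t-\ell_a=s$. It also either covers $s+1$ or has $t=s$. Both alternatives are exclusive, so $n_s+e_s=n_{s+1}+p$. Since $k_a(\ell_a;\boldsymbol\ell)\le n_{t-\ell_a}$, parts 1 and 3 give
$$
\sum_a\dim V_a(\ell_a)\le\sum_{s=0}^{T-1}\big[m(n_{s+1}+p)+n_s(n_{s+1}+p-n_s)\big]=M-n_0.\qquad\square
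$$

*Proof of Lemma 4:* Write the law of $a=(t,i)$ as $\sum_{r=t-\ell_a}^th_{a,r}w_r$, where $h_{a,t}w_t$ involves only $u_t$ and the first $i-1$ entries of $y_t$. Give $x_s$ one coordinate $x_s^a$ for each sample $a$ covering $s$, and read missing coordinates as zero. Define
$$
y_a=x_t^a+h_{a,t}w_t,\qquad x_{s+1}^a=x_s^a+h_{a,s}w_s\quad(a\text{ covering }s+1).
$$
Solving for the entries of $y_t$ in order puts these equations in the periodic form (1). Starting from any time $s\le t$, they give
$$
y_a=x_s^a+\sum_{r=\max(s,\,t-\ell_a)}^th_{a,r}w_r .
$$
Thus the outputs that do not cover $s$ obey their laws. For a fixed input, those that cover $s$ depend on $x_s$ through a unit triangular map, so they can be assigned arbitrarily and they determine $x_s$. This gives observability and the profile. The case $s=0$ gives the description of the records. $\square$

*Proof of Theorem 5:* (1) If $\mathcal S$ produces the record, Lemma 3(2) gives $\ell_a\ge\hat\ell_a$ in every class. Hence $n_s=c_s(\boldsymbol\ell)\ge c_s(\hat{\boldsymbol\ell})$, and $\hat{\mathcal S}$ attains these orders by Lemma 4.

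(2) Let $\mathcal S$ be admissible. Raising one entry $\hat\ell_a$ to $\ell_a$ gives a family that is entrywise at most $\boldsymbol\ell$, so $\ell_a\le\lambda_a$. Pad the laws of $\mathcal S$ and $\hat{\mathcal S}$ to length $\lambda_a$. They agree on the recorded complete regressors. By (3) and Lemma 3(3), these regressors span the space $V_a(\lambda_a)$ of $\hat{\mathcal S}$. The rank in (3) is positive, so some recorded regressor of the class is complete, and hence so are all later ones. Therefore every continuation produced by $\hat{\mathcal S}$ obeys the laws of $\mathcal S$. These laws determine the outputs from time $H$ on recursively, so $\mathcal S$ produces the same continuation.

(3) Let $\mathcal S$ be admissible and reachable, and let the record be determining. Fix a class, and let $\psi$ be any row vector that annihilates its recorded complete regressors of length $\lambda_a$. Add $\psi$ to the padded law of $\hat{\mathcal S}$ in that class. By Lemma 4 and the definition of $\lambda_a$, the new laws define an admissible system.

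Each continuation produced by $\mathcal S$ is then a trajectory of both this system and $\hat{\mathcal S}$. So $\psi$ annihilates its complete regressors in the class. By reachability, any state can be reached at all sufficiently late times, and these regressors fill the space $V_a(\lambda_a)$ of $\mathcal S$. As $\psi$ was arbitrary, the recorded rank is at least
$$
m(\lambda_a+1)+k_a(\lambda_a;\boldsymbol\ell)\ge m(\lambda_a+1)+k_a(\lambda_a;\hat{\boldsymbol\ell}).
$$
Lemma 3(3), applied to $\hat{\mathcal S}$, gives the reverse inequality. $\square$

*Proof of Corollary 5.1:* Raising one length by $rT$ raises every $c_s$ by $r$. Since $c_s(\hat{\boldsymbol\ell})\le n_s$, we get $\lambda_a\ge rT$. By (3), each phase must occur at least $m(rT+1)$ times in the record. $\square$

*Proof of Theorem 6:* A *hypothesis* is a period together with one length per class. A sample is *open* for a hypothesis if its regressor of the prescribed length is incomplete, or lies outside the span of the earlier complete regressors of its class.

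Consider the true hypothesis $(T,\boldsymbol\ell)$. The incomplete samples are the $n_0$ samples covering time $0$. Each other open sample enlarges a subspace of $V_a(\ell_a)$. By Lemma 3(4),
$$
\text{at most $M$ samples are open for }(T,\boldsymbol\ell). \tag{9}
$$

**Part 1.** The current law of a class always fits the past record. Its length is at most $\ell_a$, because the law of Lemma 3(2) also fits. After padding, the two laws therefore agree on all earlier complete regressors of length $\ell_a$, and hence on their span. So errors occur only at open samples, and (9) applies.

**Part 2.** Collect the matrices and $x_0$ in a vector $\theta\in\mathbb R^K$, where $K=M+g$ and $g:=\sum_{t=0}^{T-1}n_t^2$. The reachable and observable systems form a nonempty set $\Omega$ whose complement is algebraic. Thus $\Omega$ is open and has full measure. Let $n:=\max_tn_t$. The input consists of $mT$ unit impulses, one for each phase and input channel. Each impulse is preceded by at least $2nT$ zero inputs.

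We first show that parameters $\theta,\theta'\in\Omega$ with the same output differ only by a change of coordinates. The difference of the two systems has at most $2n$ states. By the Cayley–Hamilton theorem for its transition matrix over one period, a zero-input response that vanishes for $2nT$ consecutive steps vanishes thereafter. Applying this before the first impulse, and then after each impulse in turn, shows that the two systems have the same free response and the same impulse responses.

Hence $D_t=D_t'$, $\mathscr O_0x_0=\mathscr O_0'x_0'$ and $\mathscr O_t\mathscr R_t=\mathscr O_t'\mathscr R_t'$. All four factors in the last identity have rank $n_t$. So there is a unique invertible $X_t$, periodic in $t$, with $\mathscr O_t=\mathscr O_t'X_t$ and $\mathscr R_t'=X_t\mathscr R_t$. Using $\mathscr R_{t+1}=[B_t,\ A_t\mathscr R_t]$, we obtain
$$
A_t'=X_{t+1}A_tX_t^{-1},\quad B_t'=X_{t+1}B_t,\quad C_t'=C_tX_t^{-1},\quad x_0'=X_0x_0 .
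$$
The points of $\Omega$ with a given output thus lie in a smooth image of a manifold of dimension $g$.

Now list the scalar outputs in order as polynomials $f_1(\theta),f_2(\theta),\dots$. Let $r_j$ be the maximal rank of the Jacobian of $(f_1,\dots,f_j)$, with $r_0=0$. The set $\mathcal J:=\{j:r_j>r_{j-1}\}$ is finite. The ranks $r_j$ with $j\le\max\mathcal J$ are attained on an open set $U\subseteq\Omega$ of full measure, and then all the $r_j$ are attained on $U$.

Near each point of $U$, the functions $f_j$ with $j\in\mathcal J$ have independent differentials, so they are part of a coordinate system on a box. On this box each $df_i$ lies in the span of the $df_j$ with $j\in\mathcal J$ and $j\le i$. So $f_i$ depends only on those coordinates. This has two consequences.

First, the whole output is constant on submanifolds of dimension $K-|\mathcal J|$. Therefore $K-|\mathcal J|\le g$, that is, $|\mathcal J|\ge M$.

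Second, for $j\in\mathcal J$ the prediction of $f_j$ is a measurable function of the coordinates $f_i$ with $i\in\mathcal J$ and $i<j$. It is correct only on the graph of that function, which is a null set. Countably many boxes cover $U$, so for almost every $\theta$ the predictor errs at every $j\in\mathcal J$. For a randomized predictor, condition on its random seed and use Fubini's theorem.

**Part 3.** Give the hypothesis $(T',\boldsymbol\ell')$ the initial weight
$$
\pi(T',\boldsymbol\ell'):=\frac1{T'(T'+1)}\prod_a\frac1{(\ell'_a+1)(\ell'_a+2)} .
$$
These weights sum to $1$. We maintain the property that a hypothesis of positive weight has fitting laws of its prescribed lengths.

If a sample is open for a hypothesis, halve its weight. A fitting law still exists, whatever the output. If the sample is not open, all fitting laws give the same value, and the hypothesis votes for it. Its weight is kept if the vote is right and is set to zero otherwise. The predictor announces a value with the largest total vote, or zero if there are no votes.

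At an error, the voters that were right hold at most half of the voting weight, and all nonvoters are halved. So the total weight is at least halved. By (9), the true hypothesis always has weight at least $2^{-M}\pi(T,\boldsymbol\ell)$. The number of errors is therefore at most
$$
M+2\log(T+1)+2\sum_a\log(\ell_a+2).
$$
The $pT$ lags have mean $\bar n/p$ by Lemma 3(1), so concavity gives (4).

For a fixed $T'$, the weight is a product with one factor per class, and each factor depends only on the length for that class. Sums over $\boldsymbol\ell'$ therefore factorize. At time $t$, all lengths greater than $t$ have had the same updates. All periods greater than $t$ divide the samples seen so far into classes in the same way, and classes with no sample contribute a factor $1$. The tail sums of the initial weights telescope. The votes can thus be computed from polynomially many linear systems. $\square$

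*Proof of Theorem 7:* Call $t$ *spoiled* if an error occurs in $[t,t+N)$. The maps $P_t$ and $\hat P_t$, and the decision to start a probe at $t$, are fixed before $u_t$ is drawn. If a probe starts, then $u_{[t,t+N)}$ has a joint density given the past. Two distinct affine maps agree only on a null set. By (5), almost surely
$$
\hat P_t=P_t\quad\text{at every unspoiled start }t\text{ of a probe}. \tag{10}
$$
Assume (10). Then every table entry is the true slope for its phase. Let $\mathcal N$ be the set of times within distance $N-1$ of an error. By Theorem 6, $|\mathcal N|\le(2N-1)M$.

A probe with a spoiled start lies in $\mathcal N$. At an unspoiled start the slope of $\hat P_t$ is correct, so the table entry must have been empty. If $t_0$ is the first unspoiled start of a phase, that entry is filled before time $t_0+N$. Hence all probes with unspoiled starts of that phase lie in $[t_0,t_0+2N-1)$. Over all phases, they occupy at most $(2N-1)T$ steps.

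Finally, suppose $t$ lies in no probe and $u_t\ne\mu_t(P_t)$. Then $\hat P_t\ne P_t$, while their slopes agree. The maps differ at every input, so $t$ is spoiled by (5) and lies in $\mathcal N$. $\square$

*Proof of Proposition 8:* As in the previous proof, almost surely a candidate's map predicts $y_{[t,t+N)}$ correctly exactly when it equals $P_t$. This holds for all candidates and times at once, since there are countably many.

Let the true candidate have initial weight $\pi$ and make at most $E_0$ errors. In case (a), $E_0=M$. In case (b), the argument for Theorem 6(1) and the spanning assumption confine its errors to the samples covering time $0$, so $E_0=n_0$. By (5), its map is wrong at no more than $NE_0$ times.

Fix a residue modulo $N$. Suppose the true candidate is wrong $e$ times in it. Whenever $\bar P_t\ne P_t$, the correct map has at most half of the weight, so the total weight is multiplied by at most $3/4$. After $b$ such times, $\pi2^{-e}\le(3/4)^b$, which gives $b\le3(e+\log(1/\pi))$. Summing over the residues gives $3N(E_0+\log(1/\pi))$. $\square$

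*Proof of Theorem 9:* **Approximate lags.** Fix $s\in\mathbb Z$, and put $Z_t:=O_tF_{t-1}\cdots F_s$ for $t\ge s$. We select times recursively. Let
$$
Q_t:=(\varepsilon/R)^2I+\sum_{r\text{ selected},\ r\le t-N}Z_r^\top Z_r .
$$
In this proof, call $t$ *free from $s$* if $\|Z_tQ_t^{-1/2}\|>1$. Select $t$ if it is free and no time in $(t-N,t)$ is selected.

When $t$ is selected, $Q_t$ contains all earlier selections, and adding $Z_t^\top Z_t$ at least doubles its determinant. After $j\ge1$ selections we therefore have $2^j\le(1+jR^4/\varepsilon^2)^n$. The inequality $\log x\le x/2+1$, with $x=j/n$, then gives
$$
j\le2n\log(4nR^4/\varepsilon^2)\le8n\Lambda .
$$
Every free time lies in $[r,r+N)$ for a selected $r$. So at most $8nN\Lambda$ times are free from $s$.

Let $\ell_t$ be the least $\ell\ge0$ such that $t$ is not free from $t-\ell$. It is periodic in $t$. Counting pairs as in Lemma 3 gives
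$$
\sum_{t=0}^{T-1}\ell_t\le8nNT\Lambda\le\beta^3/2. \tag{11}
$$

**Approximate laws.** Let $s=t-\ell_t\ge0$ and $\phi:=[w_{[s,t)};u_{[t,t+N)}]$. By (6) and (7), for $s\le r\le t$,
$$
Y_r=Z_r\xi_s+E_r\phi+\eta_r,\qquad\|\eta_r\|\le\varepsilon,\qquad\|E_r\|\le R+R^2\sqrt{\ell_t}.
$$
Let $W$ stack the $j\le8n\Lambda$ blocks $Z_r$ with $r\le t-N$ selected, followed by $(\varepsilon/R)I$. Then $W^\top W=Q_t$. The matrix $\Gamma:=Z_tQ_t^{-1}W^\top$ satisfies $\Gamma W=Z_t$ and $\|\Gamma\|\le1$. Hence
$$
Y_t=E_t\phi+\Gamma\begin{bmatrix}(Y_r-E_r\phi)_r\\0\end{bmatrix}+\eta_t+\Gamma\begin{bmatrix}(-\eta_r)_r\\(\varepsilon/R)\xi_s\end{bmatrix}.
$$
Each $Y_r$ here is a subvector of $\phi$, because $r+N\le t$. The first two terms thus equal $\Theta^*\phi$ for a matrix $\Theta^*$ that depends only on the phase. The last two terms have norm at most $\varepsilon(1+\sqrt{j+1})\le\kappa$. Also,
$$
\|\Theta^*\|_F\le\sqrt{pN}\,(1+\sqrt j)\,(1+R+R^2\sqrt{\ell_t})\le\beta^{1/2}\cdot4\beta\cdot\beta^{7/2}\le\beta^6,
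$$
so $\rho\|\Theta^*\|_F^2\le\kappa^2$. Once $L\ge\ell_t$, the padded $\Theta^*$ has cost at most $\kappa^2(k+1)$ on any list of $k$ stored pairs. Therefore $L$ never exceeds $2\ell_t+1$.

**Part 1.** Fix a phase and a value of $L$. The regressors have dimension $d:=(m+p)L+mN\le\beta^5$ and satisfy $\|\phi\|^2/\rho\le\beta^{18}$. Let $\Sigma:=\rho I+\sum_{\rm list}\phi_r\phi_r^\top$. Suppose a pair with prediction error $e$ is added, and let $\gamma:=\phi^\top\Sigma^{-1}\phi$ before the addition. Completing the square shows that the minimal cost rises by $\|e\|^2/(1+\gamma)$, while $\det\Sigma$ is multiplied by $1+\gamma$.

Stored pairs have $\|e\|>2\kappa$, so each one with $\gamma\le1$ adds more than $2\kappa^2$ to the cost. A list of $k\ge1$ pairs that survives step 3 therefore has at least $(k-1)/2$ pairs with $\gamma>1$. It follows that
$$
\frac{k-1}2\le d\log(2k\beta^{18})\le d\log\frac{k}{4d}+25d\Lambda\le\frac k8+d+25d\Lambda .
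$$
So $O(d\Lambda)$ pairs are stored for this value of $L$. Each phase uses $O(\Lambda)$ values of $L$, and their sum is at most $2(2\ell_t+1)$. Large errors that are not stored have $t<L$, so they number at most $2\ell_t+1$ per phase. Summing over the phases with (11) gives $O((m+p)nNT\Lambda^2)$ large errors.

**Part 2.** Condition on $w_{[0,t)}$, which fixes both maps because $N\le T$. Write
$$
\hat P_t(v)-P_t(v)=\Delta_0+\sum_{j=1}^N\Delta_jv_j,\qquad S:=\|\Delta_0\|+R\sum_{j=1}^N\|\Delta_j\|_F .
$$
The supremum in the statement is at most $S$. Let $\zeta_j:=\Delta_0+\sum_{i=1}^j\Delta_iu_{t+i-1}$ and $\sigma_j^2:=\mathbb E\|\zeta_j\|^2$. The covariance assumption gives $\sigma_j\ge\delta\|\Delta_j\|_F$ for $j\ge1$. Hence $\sigma_{j-1}\le\sigma_j+R\|\Delta_j\|_F\le q\sigma_j$, and
$$
S\le\sigma_0+(q-1)\sum_{j=1}^N\sigma_j\le2q^N\sigma_N .
$$
Suppose $S>12q^N\kappa$. Since $\|\zeta_N\|\le S$ always, the event $\|\zeta_N\|>S/(4q^N)$ has probability at least $3/(16q^{2N})$. On this event $\|\zeta_N\|>3\kappa$, so by (6) the prediction error exceeds $3\kappa-\varepsilon\ge2\kappa$. Summing over $t$ and using part 1 gives the claim. $\square$
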